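\documentclass[onecolumn,aps,pre,amsmath,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A criterion for replica symmetry on the Nishimori line\\
in Ising spin glasses with correlated disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nishimori showed that correlated disorder can make the distribution of the
magnetization on the Nishimori line as broad as the overlap distribution of a
spin glass. We ask which correlations can break replica symmetry in this way.
We treat, at any fixed positive temperature, all $\pm J$ distributions on their
Nishimori line whose conditional bond probabilities stay away from zero and one.
If the conditional dependence between two typical bonds tends to zero, at any
rate, the link overlap has no thermal fluctuations. The converse holds when the
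frustration is itself weakly dependent, as in Nishimori's model. On expander
graphs, vanishing dependence also implies that the magnetization and overlap
distributions of a typical sample have at most two delta peaks. On
$\mathbb{Z}^d$ the same holds in the infinite-volume states obtained from
periodic or free boundaries, provided the dependence decays with distance. This
covers every summable gauge-invariant interaction among the bonds, at any
strength and at phase transitions, with no perturbation of the model. A Gaussian
version covers infinite-range and slowly decaying couplings. The prior of the
planted configuration is arbitrary, which excludes a recently predicted phase
with static replica symmetry breaking. The positions of the peaks may depend on
the sample, and we do not exclude domain walls in a finite nearest-neighbor box.
\end{abstract}
\maketitle

\section{Introduction}

On the Nishimori line (NL) of an Ising spin glass \cite{N81}, gauge symmetry
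makes the distribution of the magnetization equal to that of the replica
overlap. Nishimori and Sherrington \cite{NS01} combined this identity with the
assumption that the former has at most two delta peaks, and concluded that there
is no replica symmetry breaking (RSB) on the NL. The conclusion has become a
working principle of Bayes-optimal inference \cite{ZK16}.

Nishimori \cite{N24} found that the assumption does not follow from gauge
symmetry. He constructed correlated disorder for which the magnetization on the
NL is distributed as the overlap of the symmetric Edwards-Anderson model, so that
any RSB of the latter appears on the NL. Another correlated model turned out to
be replica symmetric \cite{N26a}, while a cavity calculation has predicted RSB on
the NL when the correlations are placed in the prior of the signal \cite{DB26}.
These examples leave open which correlations matter.

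The standard rigorous results on replica symmetry in inference add side
information and average over its amount \cite{M08,CKPZ18,BP22}. They cannot
answer this question. Revealing a few spins, for instance, decorrelates any
probability measure \cite{CKPZ18}, including that of Ref.~\cite{N24}. Overlap
concentration is also known at points of differentiability of the free energy of
mean-field models with independent Gaussian noise \cite{CI25}.

We give a criterion for unperturbed models with correlated disorder. It involves
the amount $c_{eg}$ by which reversing a bond $g$ changes the conditional
log-odds of another bond $e$. Assume that the temperature is fixed and the
conditional log-odds are bounded. Theorem~\ref{th:criterion} shows that the link
overlap can then fluctuate thermally only if $c_{eg}$ is of order one for a
finite fraction of \emph{all} pairs of bonds, and it gives a converse.
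Theorems~\ref{th:expander} and \ref{th:lattice} deduce that each sample has at
most two peaks when the dependence vanishes, on expanders and in infinite-volume
states on $\mathbb{Z}^d$ respectively. Theorem~\ref{th:gauss} treats Gaussian
couplings.

The proofs rest on an exact sum rule for the response to bond reversals. For
independent disorder, related formulas give the Griffiths inequality on the NL
\cite{MNC04,K09} and the derivative of the mean-square error \cite{GWSV11}.
Bounding such a derivative by the fluctuations of the logarithmic derivative of
the disorder distribution is an idea of Chayes, Chayes, Fisher and Spencer
\cite{CCFS86}.

Section~\ref{sec:main} defines the model and proves the results.
Section~\ref{sec:summary} discusses their scope. The Appendix verifies the
hypotheses for specific distributions.

\section{Model and its analyses}
\label{sec:main}

\subsection{Problem definition}

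Consider Ising spins on a finite connected simple graph with $N$ sites and
$N_{\rm B}$ bonds. For a bond $e=\langle ij\rangle$ we write $S_e=S_iS_j$, and
for a set $B$ of bonds $S_B=\prod_{e\in B}S_e$. The Hamiltonian is
$H=-\sum_e\tau_eS_e$ with $\tau_e=\pm1$, and the inverse temperature is
$\beta\in(0,\infty)$. The disorder has the distribution
\begin{align}
 P(\tau)=e^{\beta\sum_e\tau_e}\,G(\tau),
 \label{eq:P}
\end{align}
where $G$ is positive and gauge invariant. The latter means
$G(\tau\sigma)=G(\tau)$ for every spin configuration $\sigma$, with
$(\tau\sigma)_e=\tau_e\sigma_e$. Using the same $\beta$ in Eq.~(\ref{eq:P}) and
in the Boltzmann weight is the NL condition. A constant $G$ gives independent
bonds. The model of Ref.~\cite{N24} has $G\propto1/Z_\tau(\beta)$, where
$Z_\tau(\beta)$ is the partition function.

Let $\tau^K$ be $\tau$ with the bonds in $K$ reversed, and put
$\nabla_KF(\tau)=F(\tau^K)-F(\tau)$. For $\pm J$ couplings we always assume
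\begin{align}
 |\nabla_e\ln P(\tau)|\le M\qquad\text{for all $e$ and $\tau$}.
 \label{eq:M}
\end{align}
Both $\beta$ and $M$ stay fixed as the graph grows, and the positive constants
$C,c$ depend only on them. With $[\cdots]$ the disorder average, we define
\begin{align}
 c_{eg}=\big[\,|\nabla_e\nabla_g\ln P|\,\big]\le2M,\qquad
 D=\frac1{N_{\rm B}^2}\sum_{e\ne g}c_{eg}.
 \label{eq:D}
\end{align}
For $e\neq g$, the number $c_{eg}$ vanishes exactly when $\tau_e$ and $\tau_g$
are independent given all other bonds.

\subsection{Gauge symmetry and replicas}

We use the planted form of the model \cite{ZK16,N26b}. Draw a spin configuration
$\theta$ from an arbitrary distribution $\pi$, independently of $\tau$, and set
$Y=\tau\theta$. A \emph{sample} is a pair $(Y,\theta)$, and $[\cdots]$ includes
the average over $\theta$. By Eq.~(\ref{eq:P}), $Y$ has the distribution
\begin{align}
 \bar P(Y)=G(Y)Z(Y),\qquad Z(Y)=\sum_S\pi(S)\,e^{\beta\sum_eY_eS_e},
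 \label{eq:Pbar}
\end{align}
and the conditional distribution of $\theta$ given $Y$ is
\begin{align}
 \mu_Y(S)=\frac{\pi(S)\,e^{\beta\sum_eY_eS_e}}{Z(Y)}.
\end{align}
Let $\langle\cdots\rangle$ denote the average over independent replicas
$S^1,S^2,\dots$ drawn from $\mu_Y$. Thermal covariances and variances are written
$\langle\,\cdot\,;\,\cdot\,\rangle$ and $\Var$. Given $Y$, the configuration
$\theta$ is one more independent replica.

The magnetization, the overlap and the link overlap are
\begin{align}
 m=\frac1N\sum_i\theta_iS^1_i,\qquad
 R=\frac1N\sum_iS^1_iS^2_i,\qquad
 Q=\frac1{N_{\rm B}}\sum_eS^1_eS^2_e .
\end{align}
For uniform $\pi$, the gauge transformation by $\theta$ turns $\mu_Y$ into the
Boltzmann distribution with couplings $\tau$, and $m$ into the ordinary
magnetization. In this case $\bar P$ is gauge invariant and describes the
frustration alone. A nonuniform $\pi$ represents a structured signal. All
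theorems below hold for every $\pi$.

We write $\bar D$ for the quantity (\ref{eq:D}) computed for $\bar P$ in place
of $P$.

\subsection{Identity and inequality}

Let $O(S)$ be any observable with $|O|\le1$, and put $f(Y)=\langle O\rangle$. For
a set $K$ of bonds, let $s_K(\tau)=P(\tau^K)/P(\tau)-1$. The change of variables
$\tau\to\tau^K$ at fixed $\theta$ gives, for any $F(\tau,\theta)$,
\begin{align}
 [s_KF]=[\nabla_KF].
 \label{eq:parts}
\end{align}

\begin{lemma}[Sum rule]
For every set $K$ of bonds,
\begin{align}
 \big[(f(Y^K)-f(Y))^2\big]=\big[s_K\,(O(\theta)-f(Y))^2\big].
 \label{eq:sumrule}
\end{align}
\end{lemma}

\begin{proof}
Apply Eq.~(\ref{eq:parts}) to $F=(O(\theta)-f(Y))^2$, for which
\[
 \nabla_KF=(f(Y^K)-f(Y))^2-2\,(O(\theta)-f(Y))\,(f(Y^K)-f(Y)).
\]
The last term averages to zero, because $f(Y)$ is the conditional mean of
$O(\theta)$ given $Y$.
\end{proof}

The left-hand side of Eq.~(\ref{eq:sumrule}) is nonnegative for each $K$, whereas
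the functions $s_K$ have mean zero and cancel when averaged over $K$. The next
lemma makes this quantitative.

\begin{lemma}
\label{lem:main}
Let $B$ be a random set of at most $n\ge1$ bonds, independent of the sample and
the replicas, and let $w_e$ be the probability that $e\in B$. Put
$W=\sum_{e,g}w_ew_gc_{eg}$, diagonal terms included, and
$\tilde Q=\E_B\,S^1_BS^2_B$. There is a constant $C_0=C_0(\beta,M)\ge e$ such
that
\begin{align}
 \E_B\big[\langle O;S_B\rangle^2\big]\le C_0^{\,n}\,W^{1/2},\qquad
 [\Var\tilde Q]\le2\,C_0^{\,n/2}\,W^{1/4}.
 \label{eq:main}
\end{align}
\end{lemma}

\begin{proof}
We first express the covariance through bond reversals. Put
\[
 u_e=e^{-2\beta Y_eS_e}=\cosh2\beta-Y_eS_e\sinh2\beta,\qquad
 u_K=\prod_{e\in K}u_e.
\]
Reversing $K$ multiplies the Boltzmann weight by $u_K$, so
\[
 \langle O;u_K\rangle=\langle u_K\rangle\,(f(Y^K)-f(Y)),\qquad
 0<\langle u_K\rangle\le e^{2\beta|K|}.
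\]
Substitute $S_e=Y_e(\cosh2\beta-u_e)/\sinh2\beta$ in $S_B$ and expand the
product. With $b=e^{2\beta}/\sinh2\beta>2$, we obtain
\[
 |\langle O;S_B\rangle|\le b^{|B|}\sum_{K\subset B}|f(Y^K)-f(Y)|.
\]
Now choose $K$ uniformly among the subsets of the random set $B$, and put
$\bar s=\E_Ks_K$. Jensen's inequality, Eq.~(\ref{eq:sumrule}) and
$(O-f)^2\le4$ give
\begin{align}
 \E_B\big[\langle O;S_B\rangle^2\big]
 \le(2b)^{2n}\big[\bar s\,(O(\theta)-f(Y))^2\big]
 \le4(2b)^{2n}[\bar s^{\,2}]^{1/2}.
 \label{eq:step}
\end{align}

Next we bound $[\bar s^{\,2}]=\E_{K,K'}[s_Ks_{K'}]$, where $K'$ is an independent
copy of $K$. We have $s_{K'}=\exp(\nabla_{K'}\ln P)-1$, and the exponent is at
most $nM$ in absolute value. By Eq.~(\ref{eq:parts}) and the mean value theorem,
\[
 [s_Ks_{K'}]=[\nabla_Ks_{K'}]\le e^{nM}\big[\,|\nabla_K\nabla_{K'}\ln P|\,\big].
\]
Reversing the bonds one at a time writes $\nabla_K\nabla_{K'}\ln P(\tau)$ as a sum
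over $e\in K$ and $g\in K'$ of terms $(\nabla_e\nabla_g\ln P)(\tau^A)$. Here $A$
depends on $e$ and $g$, and $|A|\le2n$. This remains true if $K$ and $K'$
intersect, since reversals commute. By Eq.~(\ref{eq:M}),
$P(\tau)\le e^{2nM}P(\tau^A)$, so each term has mean absolute value at most
$e^{2nM}c_{eg}$. Hence $[\bar s^{\,2}]\le e^{3nM}W$. Together with
Eq.~(\ref{eq:step}), this proves the first inequality with
$C_0=16b^2e^{3M/2}$.

Finally, let $B'$ be an independent copy of $B$. Then
\begin{align*}
 \Var\tilde Q
 &=\E_{B,B'}\,\langle S_B;S_{B'}\rangle
   \big(\langle S_BS_{B'}\rangle+\langle S_B\rangle\langle S_{B'}\rangle\big)\\
 &=\E_{B,B'}\langle S_B;S_{B'}\rangle^2
   +2\Var\big(\E_B\langle S_B\rangle S_B\big).
\end{align*}
The first line gives an upper bound and the second a lower bound. With
$V=\E_{B,B'}[\langle S_B;S_{B'}\rangle^2]$, they read
\begin{align}
 V\le[\Var\tilde Q]\le2V^{1/2}.
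 \label{eq:V}
\end{align}
Apply the first inequality of Eq.~(\ref{eq:main}) to $O=S_{B'}$ and average over
$B'$ to obtain the second.
\end{proof}

\subsection{Criterion for replica symmetry}

We say that a sequence of models is \emph{link replica symmetric} if
$[\Var Q]\to0$.

\begin{theorem}
\label{th:criterion}
On any graph, under Eqs.~(\ref{eq:P}) and (\ref{eq:M}),
\begin{align}
 [\Var Q]\le C\,(D+N_{\rm B}^{-1})^{1/4},\qquad
 |D-\bar D|\le C\,[\Var Q]^{1/2}.
\end{align}
Consequently, as $N_{\rm B}\to\infty$,
\begin{align}
 D\to0\quad\Longleftrightarrow\quad
 \bar D\to0\ \text{ and }\ [\Var Q]\to0 .
 \label{eq:iff}
\end{align}
\end{theorem}

\begin{proof}
Take for $B$ a single uniformly chosen bond. Then $\tilde Q=Q$ and
$W\le D+2M/N_{\rm B}$, and Lemma~\ref{lem:main} gives the first bound.

For $e\ne g$, the factor $e^{\beta\sum\tau}$ does not contribute to
$\nabla_e\nabla_g\ln P$. Gauge invariance therefore gives
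$\nabla_e\nabla_g\ln P(\tau)=\nabla_e\nabla_g\ln G(Y)$. By Eq.~(\ref{eq:Pbar}),
\begin{align}
 \nabla_e\nabla_g\ln\bar P(Y)-\nabla_e\nabla_g\ln P(\tau)
 =\nabla_e\nabla_g\ln Z(Y)
 =\ln\frac{\langle u_eu_g\rangle}{\langle u_e\rangle\langle u_g\rangle}.
 \label{eq:difference}
\end{align}
The numerator and the denominator lie in $[e^{-4\beta},e^{4\beta}]$ and differ by
$\pm\sinh^2(2\beta)\langle S_e;S_g\rangle$. Thus
\begin{align}
 c\,|\langle S_e;S_g\rangle|\le|\nabla_e\nabla_g\ln Z|
 \le C\,|\langle S_e;S_g\rangle|.
 \label{eq:twosided}
\end{align}
Averaging over the sample and over $e\ne g$ gives $|D-\bar D|\le CV^{1/2}$, and
Eq.~(\ref{eq:V}) gives the second bound. The two bounds imply
Eq.~(\ref{eq:iff}).
\end{proof}

In the model of Ref.~\cite{N24}, $\bar P$ is uniform and $\bar D=0$. For that
model the condition $D\to0$ is therefore necessary as well as sufficient for link
replica symmetry.

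\subsection{Distribution functions}

We now pass from bonds to sites. The product $S_iS_j$ equals $S_B$ for any path
$B$ from $i$ to $j$, which is why Lemma~\ref{lem:main} allows several bonds.

\subsubsection{Expander graphs}

Let $\Delta$ be the maximum degree and $\mathcal L$ the graph Laplacian. The
matrix $T=1-\mathcal L/2\Delta$ is symmetric and stochastic, with spectrum in
$[0,1]$. Denote its second largest eigenvalue by $1-\lambda$. We call a sequence
of graphs an expander sequence if $\lambda$ stays bounded away from zero.

\begin{theorem}
\label{th:expander}
Assume Eqs.~(\ref{eq:P}) and (\ref{eq:M}), and put
$q(Y)=\langle R^2\rangle^{1/2}$. Then
\begin{align}
 \big[\langle(m^2-q^2)^2\rangle\big]=\big[\langle(R^2-q^2)^2\rangle\big]
 \le C\,(D+N_{\rm B}^{-1})^{c\lambda}.
 \label{eq:expander}
\end{align}
Along an expander sequence with $N\to\infty$ and $D\to0$, the thermal
distributions of $m$ and $R$ in a typical sample therefore concentrate on the same
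two points $\pm q(Y)$.
\end{theorem}

\begin{proof}
The equality holds because $\theta$ is a replica given $Y$. For the inequality,
run the random walk with transition matrix $T$ for $n$ steps from a uniformly
chosen site. Let $B$ be the set of bonds crossed an odd number of times, so that
$S_B$ is the product of the spins at the two ends of the walk. With
$\eta_i=S^1_iS^2_i$, we have $\tilde Q=N^{-1}\eta^{\sf T}T^n\eta$. The constant
eigenvector of $T$ contributes $R^2$, and hence
\[
 0\le\tilde Q-R^2\le e^{-\lambda n}.
\]
Each step crosses a given bond with probability $1/(N\Delta)\le1/N_{\rm B}$. So
$w_e\le n/N_{\rm B}$, and $W\le(1+2M)n^2\varepsilon$ with
$\varepsilon=D+N_{\rm B}^{-1}$. Put $C_1=(eC_0)^{1/2}$. Lemma~\ref{lem:main} gives
\[
 [\Var R^2]\le2[\Var\tilde Q]+2e^{-2\lambda n}
 \le C\,C_1^{\,n}\varepsilon^{1/4}+2e^{-2\lambda n}.
\]
If $\varepsilon<1$, choose $n=\lceil\ln(1/\varepsilon)/(8\ln C_1)\rceil$. The two
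terms are then at most $C\varepsilon^{1/8}$ and
$2\varepsilon^{\lambda/(4\ln C_1)}$, and $\lambda\le1$. If $\varepsilon\ge1$ the
claim is trivial.
\end{proof}

When $\pi$ is invariant under global spin reversal, the two peaks have equal
weights.

\subsubsection{Structured signals}

Dell'Abate and Budzynski \cite{DB26} study independent noise on a random regular
graph, with $\pi$ an Ising measure on the same graph. For a glassy prior and small
$\beta>0$, their cavity calculation predicts static RSB, with overlaps $q_0=0$
between states and $q_1>0$ within a state.

This model has $D=0$ and $M=2\beta$, and random regular graphs of fixed degree at
least three are expanders with high probability \cite{F08}. By
Theorems~\ref{th:criterion} and \ref{th:expander}, the thermal variances of $Q$
and $R^2$ decay as a power of $N$, for every $\beta>0$ and uniformly in $\pi$. Two
different values of $|R|$ thus cannot both carry weight in a typical sample, and
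there is no such static RSB phase. The theorems do not concern metastable states
or the convergence of message passing, which are also studied in
Ref.~\cite{DB26}.

\subsubsection{Hypercubic lattice}

On $\mathbb Z^d$ we take the thermodynamic limit in the manner of the metastate
construction \cite{AW90,NS98}. Consider cubes of side $L$ with periodic or free
boundaries, and view $(Y,\theta,\mu_Y)$ from a uniformly chosen site. By
compactness, the law of this triple converges locally along subsequences. Let
$(Y,\theta,\Gamma)$ have any of the limiting laws. That law is translation
invariant. For uniform $\pi$, the random measure $\Gamma$ is an infinite-volume
Gibbs state for the couplings $Y$.

Draw replicas $S^1,S^2,\dots$ from $\Gamma$. Given $(Y,\Gamma)$, the configuration
$\theta$ is again an independent replica. Indeed, the identity
$[h(Y,\mu_Y)O(\theta)]=[h(Y,\mu_Y)\langle O\rangle]$ passes to the limit for
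continuous $h$ and local $O$. We define $m$ and $R$ as limits of averages over the
cubes $\Lambda_\ell=\{0,\dots,\ell-1\}^d$. The limits exist almost surely and in
mean square, by the ergodic theorem.

\begin{theorem}
\label{th:lattice}
Assume Eqs.~(\ref{eq:P}) and (\ref{eq:M}). Suppose that, for all $L$,
\begin{align}
 c_{eg}\le\varphi\big({\rm dist}(e,g)\big),\qquad
 \text{where $\varphi(\rho)$ decreases to $0$ as $\rho\to\infty$}.
 \label{eq:decay}
\end{align}
Then, for almost every $(Y,\theta,\Gamma)$, there is a number $q(\Gamma)\ge0$ such
that the distribution of $m$ under $\Gamma$ and that of $R$ under
$\Gamma\otimes\Gamma$ are both supported on $\{-q(\Gamma),q(\Gamma)\}$.
\end{theorem}

\begin{proof}
Let $R_\ell(x)$ be the overlap averaged over $x+\Lambda_\ell$, and put
\[
 A_{\ell,r}=r^{-d}\sum_{x\in\Lambda_r}R_\ell(x)^2 .
\]
Under the limiting law, $\delta_\ell=\|R_\ell(x)-R\|_2$ does not depend on $x$ and
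tends to zero as $\ell\to\infty$. Hence, for all $r$,
\begin{align}
 \|A_{\ell,r}-R^2\|_2\le2\delta_\ell .
 \label{eq:ergodic}
\end{align}

For each $y,z\in\Lambda_\ell$, fix a self-avoiding path from $y$ to $z$ in
$\Lambda_\ell$ with at most $n=d\ell$ bonds. Choose $y,z\in\Lambda_\ell$ and
$x\in\Lambda_r$ independently and uniformly, and let $B$ be this path translated
by $x$. Then $\tilde Q=A_{\ell,r}$, $\sum_ew_e\le n$ and $w_e\le n/r^d$. Let
$a_\rho$ bound the number of bonds within distance $\rho$ of a given bond.
Separating the pairs of bonds at distance at most $\rho$ from the others gives
\[
 W\le n^2\big(2Ma_\rho r^{-d}+\varphi(\rho)\big).
\]
This holds in the finite system whenever all the paths fit inside it, which
happens with probability tending to one as $L\to\infty$.

Let $A'_{\ell,r}$ and $R'$ be the same quantities for the replicas $S^3,S^4$. In
finite volume,
$[\langle(A_{\ell,r}-A'_{\ell,r})^2\rangle]=2[\Var A_{\ell,r}]$, which is bounded
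by Lemma~\ref{lem:main}. The observable is local, so the bound passes to the
limiting law. With Eq.~(\ref{eq:ergodic}), we find
\[
 \|R^2-R'^{\,2}\|_2\le4\delta_\ell
 +2\,C_0^{\,n/4}\,n^{1/4}\big(2Ma_\rho r^{-d}+\varphi(\rho)\big)^{1/8}.
\]
Let $r\to\infty$, then $\rho\to\infty$, then $\ell\to\infty$. It follows that
$R^2=R'^{\,2}$ almost surely. Given $\Gamma$, these two variables are independent
and identically distributed, so they equal a constant $q(\Gamma)^2$. Since
$\theta$ is a replica, $m^2=q(\Gamma)^2$ almost surely as well.
\end{proof}

No rate of decay and no smallness of $c_{eg}$ at short distances is required. The
Appendix shows that Eq.~(\ref{eq:decay}) holds whenever $\ln G$ comes from a
translation-invariant, absolutely summable interaction. The disorder may therefore
have phase transitions of its own.

\subsection{Gaussian couplings}

Let the couplings be real numbers $J_e$, let the Boltzmann weight be
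$\exp(\sum_e\beta_eJ_eS_e)$ with arbitrary $\beta_e>0$, and let the disorder have
the density
\begin{align}
 P(J)=G(J)\prod_ee^{\beta_eJ_e-J_e^2/2},
 \label{eq:PG}
\end{align}
where $G$ is positive, gauge invariant and twice continuously differentiable. The
planted form is defined as before, with $Y=J\theta$. We do not assume
Eq.~(\ref{eq:M}). The role of $D$ is played by the Fisher information
\begin{align}
 I=\big[(\partial\ln P)^2\big],\qquad
 \partial=\sum_e\frac1{\beta_e}\frac{\partial}{\partial J_e}.
\end{align}

\begin{theorem}
\label{th:gauss}
Assume Eq.~(\ref{eq:PG}), and put $\Sigma=\sum_e\beta_e^{-2}$. On any graph,
\begin{align}
 [\Var Q]\le2\sqrt2\,\big(I/N_{\rm B}^2\big)^{1/4}.
 \label{eq:gauss}
\end{align}
If the Hessian of $\ln G$ has operator norm at most $\kappa$ everywhere, then
$I\le(1+\kappa)\Sigma$. If $\pi$ is uniform and $G\propto1/Z$, then
$I\le\Sigma+N_{\rm B}^2[\Var Q]^{1/2}$.
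\end{theorem}

\begin{proof}
For Eq.~(\ref{eq:gauss}) we may assume $I<\infty$. The function
$F=(O(\theta)-f(Y))^2$ is bounded, and so is
\[
 \partial F=-2\,(O(\theta)-f(Y))\sum_e\theta_e\langle O;S_e\rangle .
\]
Given $Y$, the mean of $(O(\theta)-f(Y))\theta_e$ is $\langle O;S_e\rangle$. Both
$PF$ and $\partial(PF)$ are integrable, so integration by parts gives
\[
 2\sum_e\big[\langle O;S_e\rangle^2\big]=[F\,\partial\ln P]\le4\sqrt I .
\]
Take $O=S_g$, average over $g$ and use Eq.~(\ref{eq:V}) to obtain
Eq.~(\ref{eq:gauss}).

In both remaining cases $\partial^2\ln P$ is bounded, and we claim that
$I\le-[\partial^2\ln P]$. Let $p(t)$ be the restriction of $P$ to a line in the
direction of $\partial$. Then
\[
 \int_s^tp\,\big((\ln p)'\big)^2=p'(t)-p'(s)-\int_s^tp\,(\ln p)''.
\]
On almost every line $p$ is integrable, so we can send $t\to\infty$ and
$s\to-\infty$ with $p'(t)\le0\le p'(s)$. Integrating over the lines proves the
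claim. Now $-\partial^2\ln P=\Sigma-\partial^2\ln G$. In the first case
$|\partial^2\ln G|\le\kappa\Sigma$. In the second,
$|\partial^2\ln G|\le\sum_{e,g}|\langle S_e;S_g\rangle|$, and Eq.~(\ref{eq:V})
applies.
\end{proof}

When all pairs of sites interact, $Q=(NR^2-1)/(N-1)$. Equation~(\ref{eq:gauss})
then bounds the two equal averages in Eq.~(\ref{eq:expander}), so that
$I=o(N_{\rm B}^2)$ gives two peaks in a typical sample for the magnetization of
the whole system. This condition holds in the following cases.
\begin{itemize}
\item The infinite-range model, $\beta_e=\beta/\sqrt N$, with $\kappa=o(N)$. Here
$I/N_{\rm B}^2=O((1+\kappa)/N)$.
\item Couplings $\beta_{ij}=\beta|i-j|^{-\alpha}$ in a cube of side $L$ in
$\mathbb Z^d$, with $0\le\alpha<d$ and bounded $\kappa$. Here
$I/N_{\rm B}^2=O(L^{2\alpha-2d})$.
\end{itemize}
For the Gaussian model of Ref.~\cite{N24} with either choice of $\beta_e$, we have
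$\Sigma=o(N_{\rm B}^2)$. The last statement of the theorem then shows that
$I=o(N_{\rm B}^2)$ is also necessary for $[\Var R^2]\to0$.

\section{Summary and discussion}
\label{sec:summary}

For $\pm J$ disorder on the NL with bounded conditional log-odds, link replica
symmetry can fail only if reversing one bond appreciably changes the conditional
odds of a finite fraction of all other bonds. If this dependence vanishes on
average on an expander, or decays with distance on $\mathbb Z^d$, the
magnetization distribution of a sample has at most two delta peaks, in the senses
of Theorems~\ref{th:expander} and \ref{th:lattice}. In these senses the
assumption of Ref.~\cite{NS01} is valid far beyond independent bonds, whatever the
prior.

Equation~(\ref{eq:difference}) explains how the model of Ref.~\cite{N24} can
escape. In a phase with a fluctuating link overlap, $\ln Z$ couples distant bonds
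with a strength that does not decay. The factor $1/Z$ transfers this coupling to
$\ln P$. Theorem~\ref{th:criterion} shows that some coupling of this strength is
unavoidable.

Three limitations should be noted. First, the value of $q$ may vary from sample to
sample. We exclude thermal fluctuations of $|m|$ and $|R|$, and we do not claim
that the disorder-averaged distribution has two peaks. Second,
Theorem~\ref{th:lattice} measures the magnetization after the thermodynamic limit.
The magnetization of an entire finite nearest-neighbor box can also be affected by
domain walls \cite{NS98}, which we have not ruled out. Third, we have not addressed
the other anomaly of Ref.~\cite{N24}, the confinement of the ferromagnetic phase to
the NL.

\appendix*
\section{Examples of $P(\tau)$}

\subsection{Summable interactions}

Suppose $\ln G={\rm const}+\sum_X\Phi_X$, where $\Phi_X$ depends only on the bonds
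in $X$, and $\sum_{X\ni e}\|\Phi_X\|_\infty\le M_0$ for all $e$. Then
Eq.~(\ref{eq:M}) holds with $M=2\beta+2M_0$, and for $e\neq g$
\begin{align}
 c_{eg}\le4\sum_{X\ni e,g}\|\Phi_X\|_\infty .
 \label{eq:cPhi}
\end{align}
Summing over $g$ gives, for every $k$,
\[
 D\le\frac{4kM_0}{N_{\rm B}}
 +4\max_e\sum_{X\ni e,\ |X|>k}\|\Phi_X\|_\infty .
\]
Hence $D\to0$ if the last term tends to zero as $k\to\infty$, uniformly in the
system size. The bonds in a set $X$ need not be close to each other.

On $\mathbb Z^d$, take a translation-invariant, absolutely summable family of
gauge-invariant terms $\Phi_X$, and keep those that fit in the cube. The
right-hand side of Eq.~(\ref{eq:cPhi}) involves only sets of diameter at least
${\rm dist}(e,g)$. It is bounded by the tail of a convergent series, and
Eq.~(\ref{eq:decay}) follows. An example is the plaquette interaction
$\ln G={\rm const}+K_2\sum_\square\prod_{e\in\square}\tau_e$ studied in
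Ref.~\cite{N22}, for every real $K_2$ and every $\beta>0$.

\subsection{Distributions containing the partition function}

Let $\pi$ be uniform. For $G\propto1/Z_\tau(\beta)$, Eq.~(\ref{eq:M}) holds with
$M=4\beta$, and $\bar P$ is the symmetric $\pm J$ distribution. By
Eqs.~(\ref{eq:difference}) and (\ref{eq:twosided}), $c_{eg}$ for $e\ne g$ lies
between two constant multiples of $[\,|\langle S_e;S_g\rangle|\,]$, evaluated in
the Edwards-Anderson model. Suppose that, with positive probability, a limit state
$\Gamma$ of that model has an overlap distribution with more than two points in
its support. Then Theorem~\ref{th:lattice} shows that Eq.~(\ref{eq:decay}) fails,
so $\ln P$ cannot come from a summable interaction of the above kind.

Nishimori, Ohzeki and Okuyama introduced the generalization
$G\propto Z_\tau(\gamma)/Z_\tau(\beta)$; see Eq.~(7) of Ref.~\cite{N26b}. For
$\gamma>0$, it satisfies Eq.~(\ref{eq:M}) with $M=4\beta+2\gamma$. Its
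$\bar P\propto Z_Y(\gamma)$ is the same as for independent bonds on their own NL
at inverse temperature $\gamma$. Applying Theorem~\ref{th:criterion} to those
independent bonds gives $\bar D\to0$. Thus $D\to0$ is equivalent to link replica
symmetry for the whole family.

\begin{thebibliography}{99}
\bibitem{N81} H. Nishimori, Internal energy, specific heat and correlation
function of the bond-random Ising model, Prog. Theor. Phys. \textbf{66}, 1169
(1981).
\bibitem{NS01} H. Nishimori and D. Sherrington, Absence of replica symmetry
breaking in a region of the phase diagram of the Ising spin glass, AIP Conf.
Proc. \textbf{553}, 67 (2001).
\bibitem{ZK16} L. Zdeborov\'a and F. Krzakala, Statistical physics of inference:
Thresholds and algorithms, Adv. Phys. \textbf{65}, 453 (2016).
\bibitem{N24} H. Nishimori, Anomalous distribution of magnetization in an Ising
spin glass with correlated disorder, arXiv:2410.06466.
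\bibitem{N26a} H. Nishimori, Exact mapping of a spin glass with correlated
disorder to the pure Ising model, arXiv:2602.22657.
\bibitem{DB26} A. V. Dell'Abate and L. Budzynski, Bayesian inference with
structured signal: Static replica symmetry breaking on the Nishimori line in the
planted spin glass, arXiv:2608.02373.
\bibitem{M08} A. Montanari, Estimating random variables from random sparse
observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{CKPZ18} A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a,
Information-theoretic thresholds from the cavity method, Adv. Math.
\textbf{333}, 694 (2018).
\bibitem{BP22} J. Barbier and D. Panchenko, Strong replica symmetry in
high-dimensional optimal Bayesian inference, arXiv:2005.03115.
\bibitem{CI25} H.-B. Chen and V. Issa, Differentiability and overlap
concentration in optimal Bayesian inference, arXiv:2501.08786.
\bibitem{MNC04} S. Morita, H. Nishimori, and P. Contucci, Griffiths inequalities
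for the Gaussian spin glass, J. Phys. A \textbf{37}, L203 (2004).
\bibitem{K09} H. Kitatani, Griffiths inequalities for Ising spin glasses on the
Nishimori line, J. Phys. Soc. Jpn. \textbf{78}, 044714 (2009).
\bibitem{GWSV11} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, Estimation in Gaussian
noise: Properties of the minimum mean-square error, IEEE Trans. Inf. Theory
\textbf{57}, 2371 (2011).
\bibitem{CCFS86} J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer,
Finite-size scaling and correlation lengths for disordered systems, Phys. Rev.
Lett. \textbf{57}, 2999 (1986).
\bibitem{N26b} H. Nishimori, Physical interpretation of spin-glass models with
correlated disorder, arXiv:2611.16765.
\bibitem{F08} J. Friedman, A proof of Alon's second eigenvalue conjecture and
related problems, Mem. Amer. Math. Soc. \textbf{195}, no.~910 (2008).
\bibitem{AW90} M. Aizenman and J. Wehr, Rounding effects of quenched randomness
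on first-order phase transitions, Commun. Math. Phys. \textbf{130}, 489 (1990).
\bibitem{NS98} C. M. Newman and D. L. Stein, Simplicity of state and overlap
structure in finite-volume realistic spin glasses, Phys. Rev. E \textbf{57}, 1356
(1998).
\bibitem{N22} H. Nishimori, Analyticity of the energy in an Ising spin glass with
correlated disorder, J. Phys. A \textbf{55}, 045001 (2022).
\end{thebibliography}
\end{document}
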